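# Gain-independent region of attraction and sharp start-up threshold of a geometric PDAV controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointing a rotor while regulating its spin, the Pointing Direction and Angular Velocity (PDAV) task, is a basic maneuver of vectored propulsion. The geometric PDAV controller of Ramp and Papadopoulos converges from almost every state, which leaves open whether a given step command is executed. This question is studied here for constant commands, an exact model and unbounded control moments. First, the set of states that converge for every choice of gains is determined exactly. A step through an angle $\theta<\pi$, from steady spin $\omega_0$ to spin $\omega_d$, belongs to it if and only if $(\omega_0-\omega_d)(\omega_0-\omega_d\cos\theta)\ge0$. Next, all start-ups from rest with $\theta<\pi$ are shown to converge if and only if the gains satisfy $\Lambda+2\le2\eta\gamma$, a condition that the published gains violate. Finally, for any gains and any acute angle, infinitely many spin-up commands are shown to end at the antipodal equilibrium.

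## I. Introduction

Tiltrotors and vectoring multirotors produce thrust by aiming propellers that spin at high speed. A new thrust demand changes the pointing direction and the spin rate together, and at start-up both are commanded from rest. A geometric controller for this task was introduced in [1] and adapted to a vectoring tricopter in [2]. The second version is the one studied here.

No continuous static feedback can stabilize a pointing direction globally [3], so some solutions fail to converge. For pendulum models, the stable manifolds formed by these solutions were computed numerically in [4]. Ramp and Papadopoulos [5] applied that method to the PDAV loop. They obtained the flow near the stable manifold of the antipodal equilibrium, though not the manifold itself, and warned that step maneuvers may pass close to this equilibrium, especially beyond $90^\circ$.

Related work proves almost global stability for sliding-surface laws [6] and for spinning bodies [7], or certifies it by sum-of-squares programming [8]. Such results do not decide the outcome of step commands, because the states of steady spin themselves form a set of measure zero. Lyapunov estimates such as those in [9] bound the initial velocity error in terms of the gains, whereas in a PDAV step this error grows with the spin. Exact solutions are known for certain first-order kinematic loops [10], which have no velocity state.

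This work asks which step commands actually land on the stable manifold. Two necessary and sufficient conditions are obtained: one on the command, for convergence under all gains, and one on the gains, for convergence of all start-ups. Sufficiency follows from two scalar functions whose signs are preserved by the flow. Necessity follows from the way the stable manifold winds at high spin rates.

## II. Kinetics

The rotor is a fully actuated rigid body with inertia $J$, attitude $R\in\mathrm{SO}(3)$ and body angular velocity $\omega$. It points along $q=Re_3$ and obeys
$$J\dot\omega=u+f,\qquad \dot R=RS(\omega).$$
Here $S(\omega)x=\omega\times x$, $u$ is the control moment, and $f$ collects the gravity, drag and gyroscopic moments.

A constant command consists of a direction $q_d\in\mathrm S^2$ and a spin rate $\omega_d\in\mathbb R$. In the body frame the commanded direction is $\Gamma=R^Tq_d$, and $\dot\Gamma=\Gamma\times\omega$. The cosine of the pointing error is $z=\Gamma\cdot e_3=q\cdot q_d$.

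## III. Control System

In these variables the errors used in [5] are
$$\Psi=1-z,\qquad e_q=\Gamma\times e_3,\qquad e_\omega=\omega-\omega_d\Gamma .$$
For gains $\Lambda,\eta,\gamma>0$, the control law is
$$u=-\eta^{-1}J\big(\eta\,\omega_d\,\omega\times\Gamma+(\Lambda+\Psi)\dot e_q+\dot\Psi e_q+\gamma s\big)-f,\qquad s=(\Lambda+\Psi)e_q+\eta e_\omega .$$
Since $\dot e_\omega=\dot\omega+\omega_d\,\omega\times\Gamma$, it gives $\dot s=-\gamma s$.

From now on, time is measured in units of $1/\gamma$. Put
$$\varepsilon=\frac1{\eta\gamma},\qquad \kappa(z)=\varepsilon(\Lambda+1-z),\qquad w=\varepsilon s=\frac{e_\omega}{\gamma}+\kappa\,\Gamma\times e_3, \tag{1}$$
and $E=e_3-z\Gamma$. The closed loop becomes
$$\dot\Gamma=V:=\Gamma\times w+\kappa E,\qquad \dot w=-w. \tag{2}$$
Note that $V=\Gamma\times e_\omega/\gamma$. The commanded spin enters (2) only through the initial value of $w$.

Equations (1) and (2) are invariant under rotations about $e_3$. They are also invariant under $(\Gamma,w,e_\omega)\mapsto(\Sigma\Gamma,-\Sigma w,-\Sigma e_\omega)$ with $\Sigma=\mathrm{diag}(1,-1,1)$. One may therefore always assume $w\cdot e_3\ge0$.

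The equilibria are $(\pm e_3,0)$. In the original time, both have the triple eigenvalue $-\gamma$. The remaining double eigenvalue is $-\Lambda/\eta$ at $e_3$ and $(\Lambda+2)/\eta$ at $-e_3$. The complex eigenvalues listed in [5] differ from these because they are frozen-time eigenvalues of a matrix containing $R$, which keeps rotating at both equilibria.

Along any solution, $\dot z=\kappa(1-z^2)+O(e^{-t})$. Hence $z$ has a limit, and the limit is $\pm1$. A state is said to *converge* if $\Gamma\to e_3$, and to *fail* if $\Gamma\to-e_3$.

## IV. PDAV Step Commands

In a *step* $(\theta,\omega_0,\omega_d)$, the rotor initially has $\omega=\omega_0e_3$, and the commanded direction makes the angle $\theta$ with $q$. A *start-up* is a step with $\omega_0=0$.

For a general state, define the gain-independent quantities
$$A=e_\omega\cdot e_3,\qquad B=e_\omega\cdot(\Gamma+e_3).$$
States with $\Gamma=-e_3$ and $e_\omega\in\mathbb Re_3$ never leave the antipode. They are called *trapped*.

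**Theorem 1.** *A state $(\Gamma,e_\omega)$ that is not trapped converges for all $\Lambda,\eta,\gamma>0$ if and only if*
$$e_\omega=0,\qquad\text{or}\qquad AB\ge0\ \text{ and }\ (A,B)\ne(0,0). \tag{3}$$
*If (3) does not hold, then for every sufficiently large $\Lambda$ the state fails for infinitely many pairs $(\eta,\gamma)$.*

For a step, $A=\omega_0-\omega_d\cos\theta$ and $B=(\omega_0-\omega_d)(1+\cos\theta)$. When $\theta<\pi$, these vanish together only if $e_\omega=0$. This gives the following criterion.

**Corollary.** *A step with $0\le\theta<\pi$ converges for all gains if and only if*
$$(\omega_0-\omega_d)(\omega_0-\omega_d\cos\theta)\ge0 .$$

In particular, a step with $\theta<\pi$ and $|\omega_d|\le|\omega_0|$ never fails, however fast the rotor spins. A start-up with $\theta\le\pi/2$ never fails either. For start-ups through larger angles the gains matter.

**Theorem 2.** *All start-ups with $\theta<\pi$ and $\omega_d\in\mathbb R$ converge if and only if*
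$$\Lambda+2\le2\eta\gamma. \tag{4}$$
*If (4) is violated, there is a sequence of failing start-ups with $\omega_d\to\infty$ and $\cos\theta\to-\nu_*$, where $\nu_*\in(0,1)$ solves*
$$3\nu_*^2+2(\Lambda+1)\nu_*=1+4\eta\gamma. \tag{5}$$

Condition (4) says that the unstable eigenvalue of the saddle is at most $2\gamma$. Failing start-ups are thus created by a pointing gain that is too *strong*.

The gains in [5] are $\Lambda=25\cdot10^6$, $\eta=12\cdot10^3$ and $\gamma=500$. They violate (4) and give $\nu_*\approx0.48$, so the failing angles accumulate near $118.7^\circ$. Raising $\gamma$ to $1042$ removes every failing start-up with $\theta<\pi$. No tuning does the same for all steps.

**Theorem 3.** *For any gains and any $\theta\in(0,\pi/2)$, there are failing steps $(\theta,\omega_0,\omega_d)$ with arbitrarily large $\omega_d$.*

By the Corollary, these steps are spin-ups with $\omega_d\cos\theta<\omega_0<\omega_d$. By continuous dependence, the settling time is unbounded near each failing command.

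## V. Stable Manifold of the Antipodal Equilibrium

### A. The manifold as a graph

**Lemma 1.** *Fix $\Lambda$. For $\varepsilon>0$ and each $w\in\mathbb R^3$, exactly one state $(\sigma(w),w)$ fails. The map $\sigma$ is real-analytic in $(w,\varepsilon)$. It extends analytically to $\varepsilon=0$, where it still gives a solution of (2) tending to $(-e_3,0)$.*

The proof is the standard Lyapunov–Perron argument and is given in the Appendix. Uniqueness of the failing direction was also noted, for a related observer cascade, in [11].

### B. A sign condition

Put
$$a=w\cdot e_3,\qquad h=w\cdot\Gamma,\qquad b=a+h,\qquad p=w\cdot E=a-zh .$$
By (1), $a=A/\gamma$ and $b=B/\gamma$. From (2),
$$\dot a=-a,\qquad \dot h=\kappa p-h,\qquad \dot b=-(1+\kappa z)b+\kappa a(1+z). \tag{6}$$

**Lemma 2.** *A failing state that is not trapped satisfies $ab<0$ or $a=b=0$.*

*Proof.* Let $X(t)=\exp\int_0^t\kappa z$. By (6),
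$$\tfrac{d}{dt}\big(e^tXb\big)=a(0)\,\kappa(1+z)X .$$
Along a failing solution $X\to0$, while $e^tb$ is bounded. Therefore
$$b(0)=-a(0)\int_0^\infty\kappa(1+z)X\,dt .$$
The integral is positive unless $\Gamma\equiv-e_3$, in which case the state is trapped. ∎

*Proof of sufficiency in Theorem 1.* Lemma 2 covers the second alternative in (3). Now let $e_\omega=0$, with initial pointing error $\theta<\pi$. Then $\Gamma$ stays on a great circle through $e_3$, and its angle $\vartheta$ from $e_3$ obeys
$$\dot\vartheta=e^{-t}\kappa(\cos\theta)\sin\theta-\kappa(\cos\vartheta)\sin\vartheta .$$
The interval $[0,\theta]$ is forward invariant, so the state cannot fail. ∎

## VI. Start-up Below the Threshold

This section proves that (4) is sufficient. Under (4) one has $\kappa\le2$ and $\varepsilon<1$.

Suppose that a start-up with $\theta<\pi$ fails. By Section V, $\omega_d\ne0$ and $\theta>\pi/2$, so $a\ne0$. Assume $a>0$ and put $\ell=-h$. Lemma 2 gives, at all times,
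$$0<a<\ell,\qquad p=a+z\ell<(1+z)\ell. \tag{7}$$

Consider the function
$$K=\kappa p-\tfrac12\ell|V|^2 .$$
From (2), (6) and $\dot\kappa=-\varepsilon\dot z$,
$$\dot p=-(1+\kappa z)p+\ell\dot z,\qquad V\cdot\dot V=-(1+\kappa z)|V|^2+\kappa\dot z-\varepsilon\dot z^2 .$$
The terms $\kappa\ell\dot z$ cancel in $\dot K$, leaving
$$\dot K=-(1+\kappa z)K+\big(\ell-\tfrac12\kappa a+\kappa p\big)|V|^2+\varepsilon(\ell\dot z^2-p\dot z).$$
Completing the square gives
$$\ell\dot z^2-p\dot z\ \ge\ -\frac{p^2}{4\ell}=-\frac{pK}{4\kappa\ell}-\frac{p|V|^2}{8\kappa}.$$
Consequently
$$\dot K\ge-MK+Y|V|^2, \tag{8}$$
where
$$M=1+\kappa z+\frac{\varepsilon p}{4\kappa\ell},\qquad Y=\ell-\frac{\kappa a}2+p\Big(\kappa-\frac{\varepsilon}{8\kappa}\Big).$$

**Claim.** *Along the failing solution, $K\ge0$ implies $Y>0$.*

*Proof.* If $K\ge0$, then (7) gives $0\le p<2\ell$ and $|V|^2<4\kappa$.

Suppose first that $\varepsilon\le4\kappa$. Then
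$$Y>\ell(1-\kappa/2)+p(\kappa-1/2).$$
The right side is nonnegative for $1/2\le\kappa\le2$, and is at least $3\kappa\ell/2$ for $\kappa<1/2$.

It remains to exclude $\varepsilon>4\kappa$. In that case $\kappa<1/4$, $|V|<1$ and $1-z<\kappa/\varepsilon<1/4$, so $\vartheta=\arccos z<\pi/4$. Since $p=V\cdot(\Gamma\times E)$, one has $z\ell<p\le\sin\vartheta$, and hence $\ell<1$. Also $|\Gamma\times w|\le|V|+\kappa<5/4$, so $|w|<9/4$. Now $\dot\vartheta\le|w|$ and $\dot w=-w$. Thus $\vartheta$ stays below $\pi/4+9/4<\pi$ at all later times, which contradicts failure. ∎

At start-up $V=0$. Hence $p=K=0$, $Y>0$ and $\dot V=\kappa E\ne0$. By (8), $K>0$ for small $t>0$. By the Claim, $\dot K\ge-MK$ as long as $K\ge0$, so $K$ stays positive for all $t>0$.

It follows from (7) that $0<p/\ell<1+z\to0$. Thus $M\to1-\kappa(-1)<1$, and $e^tK\to\infty$. But $K\le\kappa p\le2|w|=O(e^{-t})$. This contradiction proves sufficiency in Theorem 2. ∎

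## VII. Flow at High Spin Rates

The remaining assertions require the construction of failing states. The tools are classical: asymptotic solution at an irregular singular point [12], averaging [13], and the Poincaré–Miranda theorem [14]. The last states that two continuous real functions on a rectangle have a common zero if the first has opposite signs on the left and right sides, and the second has opposite signs on the bottom and top sides.

### A. Winding of the stable manifold

Using the symmetries, put $w$ in the standard position $w=Nn$, where
$$N=|w|,\qquad n=(\mu,0,\nu),\qquad \mu=\cos\beta,\qquad\nu=\sin\beta .$$
Fix $\Lambda$, and let $P=(\varepsilon,\beta)$ range over a rectangle $\mathcal P=[0,\bar\varepsilon]\times[0,\bar\beta]$ with $\bar\beta<\pi/2$. In each application below, $\mathcal P$ is chosen large enough to contain the parameters used. Estimates are uniform in $P$.

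With $n'=(-\nu,0,\mu)$, introduce the stereographic coordinate
$$\zeta=\frac{\Gamma\cdot n'+i\,\Gamma\cdot e_2}{1-\Gamma\cdot n}.$$
Then (2) reads $\dot\zeta=iN\zeta+F(\zeta)$ and $\dot N=-N$, where
$$F(\zeta)=\kappa(z)\Big[\nu\zeta+\frac\mu2(1-\zeta^2)\Big],\qquad z=\frac{\nu(|\zeta|^2-1)+2\mu\,\mathrm{Re}\,\zeta}{1+|\zeta|^2}. \tag{9}$$
Taking $N$ as the independent variable gives
$$N\,\frac{d\zeta}{dN}+iN\zeta+F(\zeta)=0. \tag{10}$$

The coordinate $\zeta_s(P,N)$ of $\sigma(Nn)$ solves (10). By Lemma 2, $\sigma\cdot n\le-\nu$, with equality if $\beta=0$. Equality also holds at $\varepsilon=0$, where $\Gamma\cdot n$ is conserved. Thus
$$|\zeta_s|\le\chi(\beta):=\sqrt{\frac{1-\nu}{1+\nu}},\qquad\text{with equality if }\varepsilon\beta=0. \tag{11}$$

For large $N$, the equation $iN\zeta+F(\zeta)=0$ has a unique root $\zeta_e(P,N)$ in the closed unit disc, by contraction. This is the point at which $V=0$.

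The next two lemmas are proved in the Appendix.

**Lemma 3.** *For $N\ge N_*$, with $N_*$ large, (10) has a solution $\zeta_a(P,N)=O(1/N)$ that is real-analytic in $P$ and satisfies*
$$\zeta_e-\zeta_a=-F(0)N^{-2}+O(N^{-3}). \tag{12}$$

Here $F(0)=\kappa(-\nu)\mu/2$ is positive when $\varepsilon>0$. Define
$$\delta=\zeta_s-\zeta_a,\qquad C(P)=\delta(P,N_*),\qquad r(P)=\varepsilon\Big[(\Lambda+1)\nu+\frac{3\nu^2-1}2\Big].$$
The function $C$ is real-analytic. By (11), $N_*$ can be chosen so that $C\ne0$ whenever $\varepsilon\beta=0$. Where $C(P)=0$, uniqueness of solutions gives $\delta(P,\cdot)\equiv0$.

**Lemma 4.** *Where $C\ne0$, one has $\delta=Ce^{L}$ with $L(P,N)$ continuous and*
$$\mathrm{Im}\,L=-N+O(\log N).$$
*If $P$ is confined to a compact set on which $r>0$, then also, uniformly,*
$$\mathrm{Re}\,L=-r\log N+O(1).$$

These estimates explain the factor 2 in (4). The stable manifold spirals around $\zeta_a$ at a distance of order $|C|N^{-r}$, while the states of rest lie at a distance of order $N^{-2}$. The two orders can match only where $r=2$ or $C=0$.

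### B. Intersections with the stable manifold

**Lemma 5.** *For each large $N_0$, let $I$ be a compact interval, and let $P\in\mathcal P$ and $T\in\mathbb C$ depend continuously on $(\lambda,N)\in I\times[N_0,2N_0]$. Put $\tau=T-\zeta_a$. Suppose that:*

1. *$C(P)$ and $\tau$ do not vanish, and have continuous arguments bounded independently of $N_0$;*
2. *$|\delta|>|\tau|$ at the left end of $I$, and $|\delta|<|\tau|$ at the right end.*

*Then, for all large $N_0$, $\zeta_s=T$ at some point with $\lambda$ interior to $I$.*

*Proof.* By Lemma 4, $\delta/\tau$ has a continuous argument equal to $-N+O(\log N_0)$. Choose an integer $j$ with $|2\pi j-3N_0/2|\le\pi$. Apply the Poincaré–Miranda theorem to $\log|\delta/\tau|$ and $\arg(\delta/\tau)+2\pi j$. At a common zero, $\delta=\tau$. ∎

**Lemma 6.** *Let $P_0(\lambda)$ be a line segment in $\mathcal P$ that starts on a side where $\varepsilon\beta=0$. Suppose that $r$ increases strictly along it and equals $2$ at an interior point $\lambda_*$. Let $P(\lambda,N)=P_0(\lambda)+O(N^{-2})$ be continuous, with values in $\mathcal P$. Then $\zeta_s=\zeta_e$ along a sequence with $\lambda\to\lambda_*$ and $N\to\infty$.*

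*Proof.* The function $C(P_0(\lambda))$ is analytic and is nonzero at the start of the segment. Hence
$$C(P_0(\lambda))=(\lambda-\lambda_*)^k\tilde C(\lambda),\qquad k\ge0,\qquad \tilde C(\lambda_*)\ne0.$$
Take $d>0$ so small that $\tilde C\ne0$ and $r>1$ for $|\lambda-\lambda_*|\le d$. Set
$$I=[\lambda_*-d,\ \lambda_*+d]\ \text{ if }k=0,\qquad I=[\lambda_*-d,\ \lambda_*-N_0^{-1/k}]\ \text{ if }k\ge1 .$$

On $I$ one has $|C(P_0)|\ge c/N_0$ for some $c>0$. Thus $C(P)=C(P_0)(1+O(1/N_0))$, and $C(P)$ has bounded argument. For $T=\zeta_e$, the argument of $\tau$ is bounded by (12).

By (12) and Lemma 4, $|\delta/\tau|$ lies between two positive constant multiples of
$$|C(P_0)|\,N^{2-r(P_0)} .$$
At the left end of $I$ this tends to infinity, since $r<2$. At the right end it tends to zero: for $k=0$ because $r>2$, and for $k\ge1$ because $C=O(1/N_0)$ and $N^{2-r}\to1$. Lemma 5 applies, and $d$ can be taken arbitrarily small. ∎

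### C. Failing start-ups

*Proof of necessity in Theorem 2.* Fix gains that violate (4). As $\nu$ runs from $0$ to $1$, $r$ increases strictly from $-\varepsilon/2$ to $\varepsilon(\Lambda+2)>2$. The equation $r=2$ is (5).

Apply Lemma 6 with $\lambda=\beta$ and $P=P_0=(\varepsilon,\beta)$. It gives failing states with $V=0$, $N\to\infty$ and $\nu\to\nu_*$. Since $V=\Gamma\times e_\omega/\gamma$, each of them has $e_\omega=-\omega_d\Gamma$ with $\omega_d=-\gamma\,w\cdot\Gamma$. It is therefore the initial state of a start-up.

Finally, $\zeta_e=O(1/N)$ means that $\Gamma=-n+O(1/N)$. Hence $\omega_d\sim\gamma N$ and $\cos\theta\to-\nu_*$. ∎

### D. Failing steps through an acute angle

*Proof of Theorem 3.* Take $\Gamma=(-\sin\theta,0,\cos\theta)$. By (1), as $(\omega_0,\omega_d)$ varies, $w$ covers the plane $w_2=\kappa(\cos\theta)\sin\theta$, with $w_1=\omega_d\sin\theta/\gamma$.

For $\beta\in[0,\theta]$ and large $N$, select the point of this plane with $|w|=N$, $w_3=N\sin\beta$ and $w_1>0$. A rotation about $e_3$ through an angle $O(1/N)$ puts it in standard position. The coordinate of $\Gamma$ is then
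$$T=\frac{\cos(\theta-\beta)}{1+\sin(\theta-\beta)}+O(1/N).$$
The leading term is positive. It is less than $1$ at $\beta=0$ and equals $1$ at $\beta=\theta$. By (11), $|\delta|>|\tau|$ at $\beta=0$ and $|\delta|<|\tau|$ at $\beta=\theta$.

If $C(\varepsilon,\cdot)$ has no zero on $[0,\theta]$, Lemma 5 applies with $I=[0,\theta]$. Otherwise, $\delta$ vanishes at the first zero. End $I$ so close to the left of that zero that $|\delta|<|\tau|$ there for all $N\in[N_0,2N_0]$. The zero has finite order, so the argument of $C$ is bounded independently of this choice, and Lemma 5 applies again.

Letting $N_0\to\infty$ gives failing steps with $\omega_d\to\infty$. ∎

### E. Failing gains for a given state

*Proof of necessity in Theorem 1.* Fix a state that violates (3). By symmetry, either $A>0>B$, or $A=B=0$ with $e_\omega\ne0$. Put $\sin\beta_0=A/|e_\omega|$. Then $\beta_0<\pi/2$, because $e_\omega=Ae_3$ would give $AB\ge0$.

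If $A>0$, take any $\Lambda\ge1/(2\sin\beta_0)$, so that $r(\varepsilon,\beta_0)$ is a positive multiple of $\varepsilon$. If $A=0$, take any $\Lambda$.

Given $\varepsilon$ and a large $N$, define $\gamma>0$ by
$$|e_\omega/\gamma+\kappa\,\Gamma\times e_3|=N,$$
and put $\eta=1/(\varepsilon\gamma)$ when $\varepsilon>0$. Then $w/N=e_\omega/|e_\omega|+O(1/N)$. In standard position, $\beta=\beta_0+O(1/N)$, and $\Gamma$ has coordinate $T=T_0+O(1/N)$ with $T_0$ constant. It suffices to solve $\zeta_s=T$ with $\varepsilon>0$ and arbitrarily large $N$.

*Case 1: $A=B=0$.* Here $\beta=0$ and $|T|=|\zeta_s|=1$. For any fixed $\varepsilon>0$, Lemma 4 gives $\arg\zeta_s=-N+O(\log N)$. The intermediate value theorem gives the required solutions.

*Case 2: $A>0>B$, and $e_\omega$ is not parallel to $\Gamma$.* Here $0<|T_0|<\chi(\beta_0)$. Choose $\varepsilon_1>0$ such that $C(\cdot,\beta_0)$ has no zero on $I=[0,\varepsilon_1]$. At $\varepsilon=0$, (11) gives $|\delta|\to\chi(\beta_0)$. At $\varepsilon=\varepsilon_1$, Lemma 4 gives $\delta\to0$. Lemma 5 applies with $\lambda=\varepsilon$.

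*Case 3: $A>0>B$, and $e_\omega$ is parallel to $\Gamma$.* Here $V=0$ and $T_0=0$, so $T=\zeta_e$. The two terms of $w$ in (1) are orthogonal, which improves the estimate of $\beta$ to $\beta_0+O(N^{-2})$. Lemma 6 applies with $\lambda=\varepsilon$ and $P_0=(\varepsilon,\beta_0)$. ∎

## VIII. Conclusions

For the nominal PDAV loop under constant commands, the states that converge for all gains were characterized exactly. A step with $\theta<\pi$ can fail only if the initial spin lies strictly between $\omega_d\cos\theta$ and $\omega_d$, and every such step does fail for suitable gains. All start-ups with $\theta<\pi$ converge precisely when the unstable eigenvalue of the saddle is at most twice the decay rate of the sliding variable. Failing spin-ups through acute angles remain under every tuning.

For fixed gains, the failing commands were constructed at high spin rates. The lowest spin rate at which failure occurs was not determined. It also remains open whether a start-up can fail at an angle between $\pi/2$ and $\arccos(-\nu_*)$.

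## Appendix

*Proof of Lemma 1.* Near $-e_3$, the coordinates $y=(\Gamma_1,\Gamma_2)$ satisfy $\dot y=\kappa(-1)y+G(y,w,\varepsilon)$. Here $G$ is analytic, $G=O(|y|^2+|w|)$ and $D_yG=O(|y|+|w|)$. For small $w$, the equation
$$y(t)=-\int_t^\infty e^{\kappa(-1)(t-x)}\,G\big(y(x),we^{-x},\varepsilon\big)\,dx$$
defines a contraction on a small ball of the norm $\sup_{t\ge0}e^t|y(t)|$. This holds uniformly for small complex $w$ and bounded complex $\varepsilon$ with $\mathrm{Re}\,\kappa(-1)>-1/2$. The fixed point is therefore analytic in $(w,\varepsilon)$, and $y(0)$ defines $\sigma$ for small $w$. The backward flow of (2) extends $\sigma$ analytically to all real $w$.

For $\varepsilon>0$, take two failing solutions with the same $w$. Their difference eventually satisfies $\frac d{dt}|\Delta y|\ge\frac12\kappa(-1)|\Delta y|$. Since it tends to zero, it vanishes. ∎

*Proof of Lemma 3.* Adjoin the conjugate of (10), treat $\zeta$ and $\bar\zeta$ as independent unknowns, and let $P$ range over a small complex neighborhood of $\mathcal P$. Near the origin, $F$ and its conjugate counterpart are then holomorphic, with a common Lipschitz constant $c_F$ in the maximum norm. Fix an integer $m\ge\max(3,2c_F)$.

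The coefficients of $Z=\sum_{j=1}^mc_jN^{-j}$ can be chosen recursively, and analytically in $P$, so that
$$\mathcal E:=NZ'+iNZ+F(Z)=O(N^{-m}).$$
The function $\zeta_a=Z+y$ solves (10) if
$$y(N)=\int_N^\infty e^{i(x-N)}\big[F(Z+y)-F(Z)+\mathcal E\big](x)\,\frac{dx}x .$$
For large $N_*$, this equation and its conjugate define a contraction, with constant $c_F/m\le1/2$, on a ball of the norm $\sup_{N\ge N_*}N^m|y|$. The fixed point is holomorphic in $P$. For real $P$, its two components are conjugate, by uniqueness.

The first two coefficients satisfy
$$c_1=iF(0),\qquad ic_2+DF(0)c_1=c_1,$$
where $DF$ is the real derivative. The expansion of $\zeta_e$ has the same $c_1$, while its second coefficient satisfies $ic_2^e+DF(0)c_1=0$. Thus $c_2^e-c_2=-F(0)$, which is (12). ∎

*Proof of Lemma 4.* Write $\delta=\rho e^{i\phi}$. By (10),
$$\delta'=-\Big(i+\frac QN\Big)\delta,\qquad Q=e^{-i\phi}\int_0^1DF(\zeta_a+x\delta)\,e^{i\phi}\,dx .$$
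By (11), $Q$ is bounded. Setting $L=-\int_{N_*}^N(i+Q(x)/x)\,dx$ proves the first assertion.

Since $\zeta_a=O(1/N)$, one has $\mathrm{Re}\,Q=g(\rho,\phi)+O(1/N)$, where
$$g=\mathrm{Re}\,\frac{F(\delta)-F(0)}{\delta}$$
is smooth in $(\rho,\phi)$ up to $\rho=0$. By (9), its mean over $\phi$ is
$$\bar g(\rho)=\varepsilon\Big[(\Lambda+1)\nu+\frac{3\nu^2-1}{2}\cdot\frac{1-\rho^2}{1+\rho^2}\Big].$$

Let $\Phi(\rho,\phi)=\int_0^\phi(g-\bar g)$, which is smooth and periodic in $\phi$. Since $\rho'=O(1/N)$ and $\phi'=-1+O(1/N)$,
$$(\Phi/N)'=-(g-\bar g)/N+O(N^{-2}).$$
Integration gives
$$\mathrm{Re}\,L=-\int_{N_*}^N\bar g(\rho(x))\,\frac{dx}x+O(1). \tag{13}$$

On a compact set where $r>0$, both $\varepsilon$ and $\nu$ are bounded away from zero. By (11), $\rho\le1$ for all large $N$, and then
$$\bar g\ge\min\{r,\ \varepsilon(\Lambda+1)\nu\}\ge c>0.$$
So (13) gives $\rho=O(N^{-c})$, and hence $\bar g=r+O(N^{-2c})$. Substituting this into (13) proves the second assertion. ∎

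## References

[1] M. Ramp and E. Papadopoulos, "Attitude and angular velocity tracking for a rigid body using geometric methods on the two-sphere," *European Control Conference*, 2015. arXiv:1706.05553; stability proof in arXiv:1811.03951.

[2] M. Ramp and E. Papadopoulos, "On modeling and control of a holonomic vectoring tricopter," *IEEE/RSJ International Conference on Intelligent Robots and Systems*, 2015.

[3] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, pp. 63–70, 2000.

[4] T. Lee, M. Leok and N. H. McClamroch, "Stable manifolds of saddle points for pendulum dynamics on S² and SO(3)," arXiv:1103.2822, 2011.

[5] M. Ramp and E. Papadopoulos, "Global analysis of a geometric PDAV controller by means of coordinate-free linearization," arXiv:1710.09897, 2017.

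[6] G. C. Gómez Cortés, F. Castaños and J. Dávila, "Sliding motions on SO(3), sliding subgroups," arXiv:1905.05753, 2019.

[7] N. Raj, L. Colombo and A. Simha, "Structure preserving reduced attitude control of gyroscopes," arXiv:2012.05468, 2020.

[8] F. Geyer, F. Tuttas, W. Fichter and T. Cunis, "Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control," arXiv:2604.13727, 2026.

[9] T. Lee, "Geometric tracking control of the attitude dynamics of a rigid body on SO(3)," arXiv:1010.1725, 2010.

[10] J. Markdahl and X. Hu, "Exact solutions to a class of feedback systems on SO(n)," *Automatica*, vol. 63, pp. 138–147, 2016.

[11] T. Bouazza, S. Berkane and T. Hamel, "A geometric observer for visual-inertial odometry using optical-flow constraints," arXiv:2611.20098, 2026.

[12] W. Wasow, *Asymptotic Expansions for Ordinary Differential Equations*, Interscience, 1965.

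[13] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[14] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly*, vol. 104, pp. 545–550, 1997.
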